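# Not every path can be chosen: reachable minimisers in a Bregman distance framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearised Bregman iteration steers gradient descent on a non-convex energy by means of a convex function $R$. We ask where it can be steered if $R$ is designed with full knowledge of the energy. We characterise the paths that can be followed by a system of linear inequalities. A quasi-convex energy admits all of its descent paths, while an energy with a non-convex regular level surface never does. If a Morse energy has convex high sublevel sets and no local maxima, every local minimiser can still be reached from every distant starting point. Our main result shows that this fails in general. In each dimension $n\ge2$ we construct a smooth energy, quadratic outside a ball, whose global minimiser is joined to every point outside that ball by a strictly descending path. From none of these points does the iteration approach the minimiser, for any $R$ and any admissible stepsizes, even if $R$ may be exchanged a prescribed number of times.

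## 1. Introduction

Bregman distances are a standard way of adapting first-order methods to a problem. The linearised Bregman iteration, first used for sparse recovery [14], was extended to non-convex energies by Benning, Betcke, Ehrhardt and Schönlieb [4]; see also [6, 15]. For an energy $E$ with $L$-Lipschitz gradient, a convex function $R$ and $J:=\frac12\|\cdot\|^2+R$, it reads

$$p^{k+1}=p^k-\tau^k\nabla E(u^k),\qquad p^k\in\partial J(u^k),\qquad 0<\tau^k<2/L. \tag{1.1}$$

This is Algorithm 1 of [4]. For a constant stepsize it is also their Algorithm 2, after rescaling $R$.

The theory in these works fixes the distance and proves convergence. The practical message of [4] is that the distance decides which minimiser is found: in their blind deconvolution experiment, the total variation leads to a solution that gradient descent misses. We ask how far this goes.

*Given $E$ and $u^0$, which paths can be followed, and which minimisers can be reached, for some choice of $R$?*

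The natural candidates are all paths along which $E$ decreases. If arbitrary Riemannian metrics were allowed, there would be no further restriction (cf. [3]). It is known that not every metric is a Hessian [1, 9], and that not every reparametrised gradient flow is a mirror flow [11]. Those results concern a metric on an open set. They do not restrict a single trajectory of a single energy, let alone its limit. Bolte and Pauwels [5] design a Bregman distance for which mirror descent on a convex problem does not converge. Durand-Cartagena and Lemenant [8] study the complementary inverse problem, in which the metric is Euclidean and a convex energy is designed to fit a curve. To our knowledge, the question above has not been studied.

We make three contributions:

- an exact criterion for a path to be followed (Theorem 3.2), which ties complete freedom of choice to convexity (Theorem 3.4);
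- a class of non-convex energies for which every local minimiser can be chosen (Theorem 4.2);
- in every dimension $n\ge2$, an energy whose global minimiser is accessible by descent but by no Bregman distance (Theorem 5.4).

We borrow three ideas. Reparametrising a curve and applying the extension theorem of [2] is the strategy of [8]. Our necessary conditions are forms of cyclic monotonicity [12, Section 24]. The pinwheel in Section 5 is modelled on the classical non-regular subdivisions of polytopes [7].

Section 2 gives a first obstruction, and Section 3 characterises the possible paths. Sections 4 and 5 contain the positive and the negative result on minimisers, and Section 6 concludes. Notation and quoted theorems are collected in the appendix.

## 2. Motivation

Iteration (1.1) is the explicit Euler scheme for the flow

$$\dot p=-\nabla E(u),\qquad u=\nabla J^*(p). \tag{2.1}$$

For fixed $v\in\operatorname{dom}(J)$, differentiating $D_J^p(v,u)=J(v)+J^*(p)-\langle p,v\rangle$ along this flow gives

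$$\frac{d}{dt}D_J^{p}(v,u)=\langle\nabla E(u),v-u\rangle. \tag{2.2}$$

Consider one turn of the spiral $\gamma(\phi)=e^{\varepsilon\phi}(\cos\phi,\sin\phi)$, $0\le\phi\le2\pi$, and an energy that equals $-\phi$ in a thin neighbourhood of it. The direction of the spiral differs from $-\nabla E$ by the angle $\arctan\varepsilon$, which can be arbitrarily small.

Nevertheless, no differentiable $R$ makes (2.1) follow the spiral. Along it we have $\langle\nabla E(u),u\rangle=0$, so $D_J(0,u)$ would be constant by (2.2). But $D_J(0,\cdot)$ increases strictly along rays from the origin, and $\gamma(2\pi)=e^{2\pi\varepsilon}\gamma(0)$.

Thus a single convex function couples distant parts of a path. Excluding a minimiser is harder than excluding one path, since every detour has to be excluded as well.

## 3. Bregman paths for non-convex problems

From now on $n\ge2$, and $E\in\Psi_L$ is of class $C^\infty$.

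**Definition 3.1 (Bregman path).** A *descent path* is a curve $\gamma\in C^1([0,1];\mathbb R^n)$ with $\langle g(t),\gamma'(t)\rangle<0$ for all $t$, where $g(t):=\nabla E(\gamma(t))$. It is a *Bregman path* if, for some $R\in\Gamma_0$, a solution of (2.1) has the form $u=\gamma\circ\sigma$ with $\sigma:[0,T]\to[0,1]$ continuous, non-decreasing and onto.

The flow is allowed to pause, as it typically does for non-smooth $R$. For a weight $w$ and $s<t$ we define

$$F_w(s,t):=\int_s^t\langle g(r),\gamma(r)-\gamma(t)\rangle\,w(r)\,dr,\qquad P_w(s,t):=\int_s^t\langle g(r),\gamma(s)-\gamma(r)\rangle\,w(r)\,dr .$$

By uniform continuity, every descent path has constants $h,\kappa>0$ with

$$\langle g(r),\gamma(s)-\gamma(t)\rangle\ge\kappa(t-s)\qquad\text{for } s\le r\le t\le s+h. \tag{3.1}$$

**Theorem 3.2 (Path criterion).** *For a descent path $\gamma$ the following are equivalent.*

1. *$\gamma$ is a Bregman path.*
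2. *There is a continuous $w>0$ with $F_w(s,t)>0$ and $P_w(s,t)>0$ for all $s<t$.*
3. *$\gamma$ is a Bregman path for a finite convex $R$ with Lipschitz gradient.*

*Proof.* Assume (1). For times $a<b$, integrating (2.2) with $v=u(b)$ and with $v=u(a)$ gives

$$\int_a^b\langle\nabla E(u),u-u(b)\rangle=D_J^{p(a)}(u(b),u(a)),\qquad\int_a^b\langle\nabla E(u),u(a)-u\rangle=D_J^{p(b)}(u(a),u(b)).$$

Both quantities are at least $\frac12\|u(a)-u(b)\|^2$. Approximate $\sigma$ uniformly by a diffeomorphism $\tilde\sigma$ and put $w=(\tilde\sigma^{-1})'$. The values of $F_w$ and $P_w$ at $(\tilde\sigma(a),\tilde\sigma(b))$ are then uniformly close to these two integrals. Since $\gamma$ is injective, a sufficiently good approximation makes both positive for $t-s\ge h$. For $t-s<h$ they are positive by (3.1). This proves (2).

Assume (2), and define $p(t)=-\int_0^t g\,w$ and $j(t)=\int_0^t\langle p,\gamma'\rangle$. Integration by parts yields

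$$\begin{aligned}
j(t)-j(s)-\langle p(s),\gamma(t)-\gamma(s)\rangle&=F_w(s,t),\\
j(s)-j(t)-\langle p(t),\gamma(s)-\gamma(t)\rangle&=P_w(s,t).
\end{aligned}$$

By (3.1) and compactness, both are bounded below by a positive multiple of $(t-s)^2$. After multiplying $w$ by a constant, they are at least $\frac12\|\gamma(t)-\gamma(s)\|^2+(t-s)^2$.

Since $p-\gamma$ is Lipschitz, Theorem A.1 applies to the values $j-\frac12\|\gamma\|^2$ and the gradients $p-\gamma$ on the image of $\gamma$. It gives a convex $R$ with Lipschitz gradient and $\nabla J(\gamma(t))=p(t)$. In the time variable $\int_0^t w$, the pair $(\gamma,p)$ solves (2.1). This proves (3), which trivially implies (1). ∎

In particular, non-smooth functions $R$ produce no additional descent paths. By (3.1), every sufficiently short piece of a descent path is a Bregman path. The next lemma shows that a path may begin arbitrarily as long as the sublevel sets are convex.

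**Lemma 3.3 (Convex initial piece).** *Let $\gamma$ be a descent path and $0\le a<b\le1$. Suppose that $\gamma|_{[a,1]}$ is a Bregman path and that $\{E\le E(\gamma(r))\}$ is convex for all $r\le b$. Then $\gamma$ is a Bregman path.*

*Proof.* Let $w_1(r)=e^{-\lambda r}(b-r)_+$, and let $s<t$ with $s<b$. For $r<\min(t,b)$, the point $\gamma(t)$ is interior to a convex set with outer normal $g(r)$ at $\gamma(r)$. Hence $F_{w_1}(s,t)>0$.

If $\min(t,b)\le s+h$, then $P_{w_1}(s,t)>0$ by (3.1). Otherwise, splitting the integral at $s+h$ gives

$$P_{w_1}(s,t)\ge e^{-\lambda s}(b-s-h)\Big(\kappa\int_0^h xe^{-\lambda x}\,dx-Ce^{-\lambda h}\Big),$$

with $C$ depending only on $E$ and $\gamma$. We fix $\lambda$ so large that the bracket is positive.

Let $w_0$ be a weight for $\gamma|_{[a,1]}$, extended continuously and positively to $[0,1]$, and put $w=w_0+\Lambda w_1$. For every $\Lambda>0$, condition (2) holds if $s\ge a$ or $t-s\le h$. On the compact set $\{s\le a,\ t-s\ge h\}$ it holds for large $\Lambda$. ∎

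**Theorem 3.4 (Freedom of choice and convexity).** *If $E$ is quasi-convex, every descent path is a Bregman path. Conversely, if every descent path is a Bregman path, then every component of every regular level set of $E$ is the boundary of a convex body.*

*Proof.* The first assertion is Lemma 3.3 with $b=1$ and $a$ close to $1$.

For the second, let $\Sigma$ be a non-convex component. We choose a unit-speed curve $c:[0,\ell]\to\Sigma$ with points strictly on both sides of the tangent hyperplane at $c(0)$.

- If $n=2$, let $c$ run once around $\Sigma$, starting at a point of non-zero curvature where $\Sigma$ bends away from the domain it encloses.
- If $n\ge3$, Theorem A.2 gives a point with indefinite second fundamental form. Let $c$ leave this point along a short arc of positive normal curvature, return along that arc, and leave along a short arc of negative normal curvature.

Let $\tilde c(t)=c(\ell-|\ell-t|)$, $0\le t\le2\ell$, be the journey along $c$ and back. It is a uniform limit of descent paths: smooth it within $\Sigma$, then move its point with parameter $t$ for time $\varepsilon t$ along $-\nabla E/\|\nabla E\|^2$.

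Suppose these are all Bregman paths. Normalise their weights to have integral one, and let $\mu$ be a weak limit. The inequalities of Theorem 3.2 pass to the limit, in non-strict form, whenever the limiting integrand extended by zero is continuous on $[0,2\ell]$.

This is the case for $(s,t)=(x,2\ell-x)$, where the two integrands are opposite. Write $g=\nabla E\circ c$, and let $\bar\mu$ be the image of $\mu$ under $t\mapsto\ell-|\ell-t|$. We obtain

$$\int_{[x,\ell]}\langle g(r),c(r)-c(x)\rangle\,d\bar\mu(r)=0\qquad\text{for all }x. \tag{3.2}$$

We claim that $\bar\mu$ is concentrated at $0$. For $n\ge3$, suppose that $r^*=\max\operatorname{supp}\bar\mu>0$. If $x$ is slightly smaller than $r^*$, the non-zero normal curvature gives the integrand a strict sign on $(x,r^*]$. This contradicts (3.2).

For $n=2$, put $N=g/\|g\|$ and $\Delta(x)=\int_{(x,\ell]}g\,d\bar\mu$. Differentiating (3.2) shows that $\Delta\perp c'$, so $\Delta=\lambda N$ for a scalar function $\lambda$. Therefore

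$$N\,d\lambda+\lambda N'\,dx=-\|g\|N\,d\bar\mu .$$

Comparing components gives $\lambda N'=0$ and $\lambda(x)=\int_{(x,\ell]}\|g\|\,d\bar\mu$. The claim follows from $N'(0)\ne0$.

Thus $\mu=\alpha\delta_0+\beta\delta_{2\ell}$ with $\alpha+\beta=1$. The limits of $F_w(0,x)$ and $P_w(x,2\ell)$ give

$$\alpha\langle g(0),c(x)-c(0)\rangle\le0\le\beta\langle g(0),c(x)-c(0)\rangle\qquad\text{for all }x.$$

The inner product takes both signs, so $\alpha=\beta=0$, a contradiction. ∎

## 4. A reachability result for iteration (1.1)

Let $d^k:=u^{k+1}-u^k$. Strong convexity of $J$ gives

$$\tau^k\langle\nabla E(u^k),d^k\rangle=-\langle p^{k+1}-p^k,d^k\rangle\le-\|d^k\|^2. \tag{4.1}$$

We use this to pass from paths to limits of the iteration.

**Lemma 4.1 (From paths to limits).** *Let $V$ be a component of a strict sublevel set of $E$ whose only critical point is $\bar u$. Suppose a Bregman path leads from $u^0$ into $V$. Then for every constant stepsize $\tau<2/L$ there is a convex $R$ with Lipschitz gradient for which $u^k\to\bar u$.*

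*Proof.* Take $J$ from Theorem 3.2 (3) and run (1.1) with $\alpha J$, where $\alpha\ge1$. Then $p^k/\alpha$ is the Euler approximation of (2.1) with step $\tau/\alpha$. For large $\alpha$, some iterate therefore lies in $V$.

By (4.1), we have $E(u^k+td^k)\le E(u^k)-t(1/\tau-L/2)\|d^k\|^2$ for $t\in[0,1]$. Hence all later iterates stay in a compact subset of $V$, and $d^k\to0$. Since $\nabla J$ is Lipschitz, (1.1) gives $\nabla E(u^k)\to0$. Every limit point thus equals $\bar u$. ∎

**Theorem 4.2 (Every minimiser can be chosen).** *Let $E$ be a Morse function without local maxima. Suppose that every level $E_1\ge E_0$ is regular and has a convex sublevel set. Let $E(u^0)>E_0$ and $\tau<2/L$. Then every local minimiser of $E$ is the limit of (1.1), with constant stepsize $\tau$, for some convex $R$ with Lipschitz gradient.*

*Proof.* Let $V\subset\{E<E_0\}$ be a neighbourhood of the minimiser as in Lemma 4.1. There are finitely many critical points, and none is a local maximum. Their unstable manifolds under the gradient flow therefore form a null set.

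Choose a point of $V$ outside this set. In backward time its gradient trajectory does not converge, so it reaches arbitrarily high levels. Its compact pieces are Bregman paths, with $R=0$.

Fix $E_1\in(E_0,E(u^0))$. The region $\{E_1\le E\le E(u^0)\}$ is the product of an interval with a connected level set. Hence there is a descent path from $u^0$ into $V$ that coincides with the chosen trajectory below level $E_1$. Apply Lemma 3.3 with $E(\gamma(a))=E_1$ and $E(\gamma(b))=E_0$, and then Lemma 4.1. ∎

## 5. A non-reachability result for iteration (1.1)

We first construct a tube along whose surface no Bregman iteration can travel. We then build an energy in which every descending route to the global minimiser runs along this surface.

A *tube* consists of a smooth embedded unit-speed arc $c:[0,\ell]\to\mathbb R^n$ and a radius $\delta>0$ such that $(x,\xi)\mapsto c(x)+\xi$ is an embedding on $\{\xi\perp c'(x),\ \|\xi\|\le\delta\}$.

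**Definition 5.1 (Crossing).** An *$\varepsilon$-crossing* of a tube is a finite sequence $(u^k,p^k)_{k=0}^K$, with $K\ge1$ and $p^k\in\partial J(u^k)$ for some $J\in\Gamma_0$, together with parameters $x^k\in[0,\ell]$ and unit vectors $\nu^k\perp c'(x^k)$, such that:

- $\|u^k-c(x^k)-\delta\nu^k\|\le\varepsilon$;
- $|x^{k+1}-x^k|+\|\nu^{k+1}-\nu^k\|\le\varepsilon$, with $x^0\le\varepsilon$ and $x^K\ge\ell-\varepsilon$;
- $p^k-p^{k+1}=\mu^kg^k$, with $\mu^k>0$ and $\|g^k-\nu^k\|\le\varepsilon$.

It is *normalised* if $\max_{j,k}\|p^j-p^k\|=1$, which can always be achieved by scaling $J$.

A crossing may wind around the tube and reverse direction arbitrarily often. To control it, we sum the three-point identity

$$D_J^{p^{k+1}}(v,u^{k+1})-D_J^{p^k}(v,u^k)=\langle p^k-p^{k+1},v-u^{k+1}\rangle-D_J^{p^k}(u^{k+1},u^k)$$

with $v=u^s$. This gives

$$\sum_{k=s}^{t-1}\mu^k\langle g^k,u^{k+1}-u^s\rangle\le0\qquad\text{for all }s<t. \tag{5.1}$$

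We call a closed interval $I\subset[0,\ell]$ a *bend with axis $e$* if $c(I)$ lies in a translate of a two-dimensional subspace $\Pi$, the unit vector $e$ lies in $\Pi$, and the arc has a smooth unit normal $N(x)\in\Pi$ with

$$\langle N(x),c(x)-c(y)\rangle\ge0,\qquad\langle N(x),e\rangle>0\qquad\text{for all }x,y\in I.$$

Every convex planar arc that turns by less than $\pi$ is a bend, including a straight segment.

**Lemma 5.2 (Maximum principle).** *For a bend $I$ there are $C,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and a normalised $\varepsilon$-crossing has $x^k\in I$ for $a\le k\le b$, then*

$$\langle p^j,e\rangle\le\max\{\langle p^a,e\rangle,\langle p^b,e\rangle\}+C\sqrt\varepsilon\qquad\text{for }a\le j\le b. \tag{5.2}$$

*If $c(I)$ is straight, then also $|\langle p^a-p^b,c'\rangle|\le C\varepsilon$.*

*Proof.* Constants $C$ depend only on the tube and the bend. Put

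$$M=\sum_{k=a}^{b-1}\mu^k,\qquad\theta^k=\langle\nu^k,N(x^k)\rangle .$$

The projection of $\nu^k$ onto $\Pi$ is $\theta^kN(x^k)$, and $|\theta^{k+1}-\theta^k|\le C\varepsilon$. For $a\le s<t\le b$, inequality (5.1) becomes

$$\sum_{k=s}^{t-1}\mu^k\Big[\theta^k\langle N(x^k),c(x^k)-c(x^s)\rangle+\delta\big(1-\langle\nu^k,\nu^s\rangle\big)\Big]\le C\varepsilon\sum_{k=s}^{t-1}\mu^k. \tag{5.3}$$

We first estimate the contribution of returns to the outer side of the bend, where $\theta^k>0$. Let $a'$ be the first index in $[a,b]$ with $\theta^{a'}\le0$, or $a'=b$ if there is none. Consider a maximal run $s,\dots,t-1$ of indices in $[a',b-1]$ with $\theta^k>0$. Then $\theta^s\le C\varepsilon$, and so

$$\langle\nu^k,\nu^s\rangle\le\sqrt{1-(\theta^k)^2}+C\varepsilon\le1-\tfrac12(\theta^k)^2+C\varepsilon .$$

The first term in (5.3) is non-negative on the run. Hence $\sum\mu^k(\theta^k)^2\le C\varepsilon\sum\mu^k$ there. Adding over all runs and using the Cauchy–Schwarz inequality gives

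$$\sum_{k=a'}^{b-1}\mu^k(\theta^k)_+\le C\sqrt\varepsilon\,M. \tag{5.4}$$

Next we bound $M$. By the definition of a crossing,

$$\big|\langle p^k-p^{k+1},e\rangle-\mu^k\theta^k\langle N(x^k),e\rangle\big|\le\varepsilon\mu^k. \tag{5.5}$$

We sum this separately over $[a,a'-1]$ and $[a',b-1]$. The normalisation, the positive lower bound for $\langle N,e\rangle$ and (5.4) yield

$$\sum_{k=a}^{b-1}\mu^k|\theta^k|\le C(1+\sqrt\varepsilon M).$$

The normalisation also gives $\|\sum_{k=a}^{b-1}\mu^k\nu^k\|\le1+\varepsilon M$. Inserting both estimates into (5.3) with $s=a$ and $t=b$, we find $\delta M\le C(1+\sqrt\varepsilon M)$. Thus $M\le C$ for small $\varepsilon$.

For $j\le a'$, (5.5) now gives $\langle p^j-p^a,e\rangle\le C\varepsilon$. For $j\ge a'$, (5.4) and (5.5) give $\langle p^j-p^b,e\rangle\le C\sqrt\varepsilon$. This proves (5.2). On a straight piece all $\nu^k$ are orthogonal to the constant vector $c'$, so $|\langle p^a-p^b,c'\rangle|\le\varepsilon M$. ∎

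We now define the arc. Let $Q$ be a simplex with vertices $A_0,\dots,A_n$, indexed modulo $n+1$, and put

$$B_i:=\sum_{j\ge1}2^{-j}A_{i-j}\in\operatorname{int}Q,\qquad\text{so that}\qquad B_{i+1}=\tfrac12(B_i+A_i).$$

The segments $S_i=[B_i,A_i]$ form a pinwheel, each starting at the midpoint of the previous one. Since $A_i=2B_{i+1}-B_i$, the points $B_i$ are affinely independent. Hence the only intersections are $S_i\cap S_{i+1}=\{B_{i+1}\}$.

For small $\eta>0$, set $B_i'=B_i+\eta(A_i-B_i)$ and consider the polygon

$$B_0',\ A_0,\ B_1',\ A_1,\ \dots,\ B_n',\ A_n,\ B_0'.$$

This polygon is simple. The long edges $[B_i',A_i]$ are pairwise disjoint, and the return edges $[A_i,B_{i+1}']$ are close to the pairwise disjoint segments $[A_i,B_{i+1}]$. Each return edge comes near only the long edges on $S_i$ and $S_{i+1}$, and meets their lines only at its own endpoints.

Delete the second half of the last edge. Round each corner smoothly and convexly in the plane of its two edges, within distance $\eta$ of the corner and keeping the curve embedded. We call the result an *$\eta$-pinwheel*.

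**Proposition 5.3 (A tube that cannot be crossed).** *There is $\eta_0>0$ such that every tube of radius $\delta\le\eta$ around an $\eta$-pinwheel with $\eta\le\eta_0$ has, for some $\varepsilon>0$, no $\varepsilon$-crossing.*

*Proof.* Fix a small $\rho>0$, depending only on $Q$. For small $\eta$, the part of the arc within distance $\rho$ of $A_i$ is a bend that contains neither end of the arc. We call it the $i$-th tip. As its axis we take the outward bisector of the corner, which tends to $e_i=(A_i-B_i)/\|A_i-B_i\|$ as $\eta\to0$.

Suppose the assertion is false. Then there is a sequence of tubes with $\eta\to0$, each of which has $\varepsilon$-crossings for all $\varepsilon$. For each tube choose a normalised crossing, with $\varepsilon\le\eta$ so small that Lemma 5.2 applies, with errors at most $\eta$, to all tips and to the straight parts of all long edges.

Subtracting a linear function from $J$, we may assume $p^0=0$. Replacing $J$ by $\max_k\{J(u^k)+\langle p^k,\cdot-u^k\rangle\}$, we may also assume that it is 1-Lipschitz. After adding constants and passing to a subsequence, these functions converge locally uniformly to a convex function $\bar J$. Every limit $(v,\bar p)$ of pairs $(u^k,p^k)$ satisfies $\bar p\in\partial\bar J(v)$. We pass to further subsequences without mention.

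*Step 1: $\bar J$ is affine on $Q$.* Each crossing contains an index interval $[a,b]$ on which it stays in the straight part of the $i$-th long edge and runs, up to $\varepsilon$, from one end to the other. The last assertion of Lemma 5.2 gives, in the limit, subgradients $p\in\partial\bar J(B_i)$ and $p'\in\partial\bar J(A_i)$ with $\langle p'-p,A_i-B_i\rangle=0$. Hence $\bar J$ is affine on $S_i$.

Let $f$ be $\bar J$ minus its affine interpolant at $A_0,\dots,A_n$. Then $f\le0$ on $Q$, and $f(B_{i+1})=\frac12f(B_i)$. Going once around the cycle gives $f(B_0)=2^{-n-1}f(B_0)$, so $f(B_0)=0$. The convex function $f$ attains its maximum over $Q$ at an interior point, and therefore vanishes on $Q$.

Let $p^*$ be the gradient of $\bar J$ in $\operatorname{int}Q$. Whenever points $u^k$ converge to an interior point of $Q$, the corresponding $p^k$ converge to $p^*$.

*Step 2: the dual variable must move at a tip.* By the normalisation, each crossing has an index $j$ with $\|p^j-p^*\|\ge\frac12$. Let $(u^j,p^j)\to(v,\bar p)$. The point $v$ lies in $\bigcup S_i$ but not in $\operatorname{int}Q$, so $v=A_i$ for some $i$. Then $\bar p-p^*$ is a non-zero outer normal of $Q$ at $A_i$. Since $B_i$ is an interior point,

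$$\langle\bar p-p^*,e_i\rangle>0. \tag{5.6}$$

*Step 3: it cannot.* Let $[a,b]\ni j$ be the maximal index interval on which $x^k$ stays in the $i$-th tip. Both $u^a$ and $u^b$ converge to $A_i-\rho e_i\in\operatorname{int}Q$, so $p^a,p^b\to p^*$. Passing to the limit in (5.2) gives $\langle\bar p,e_i\rangle\le\langle p^*,e_i\rangle$, which contradicts (5.6). ∎

A *restart* of (1.1) at index $k$ replaces $R$ by any function in $\Gamma_0$, and $p^k$ by any subgradient of the new $J$ at $u^k$.

**Theorem 5.4 (A global minimiser that cannot be chosen).** *Let $n\ge2$ and $m\ge0$. There are $L>0$ and a smooth $E\in\Psi_L$, with $E(u)=\frac12\|u\|^2$ for $\|u\|\ge4$ and with unique global minimiser $0$, such that the following hold whenever $\|u^0\|>4$.*

1. *There is a smooth path from $u^0$ to $0$ along which $E$ has negative derivative, except at the endpoint $0$.*
2. *For every $R\in\Gamma_0$, every $p^0\in\partial J(u^0)$, all stepsizes $\tau^k\in(0,2/L)$ and at most $m$ restarts, the iterates of (1.1) satisfy*
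$$\|u^k\|>1\quad\text{and}\quad E(u^k)\ge E(0)+1\qquad\text{for all }k.$$

*Proof.* **The energy.** In the shell $\Omega=\{1<\|u\|<4\}$ choose a smooth embedded arc $c:[0,\ell]\to\Omega$ that runs through $m+1$ disjoint, scaled copies of an $\eta_0$-pinwheel. Let $\mathcal T\subset\Omega$ be a solid tube around it, with lateral surface $\Sigma$. We take its radius $\delta$ so small that Proposition 5.3 applies to each copy after rescaling. Fix $\varepsilon>0$ for which no copy has an $\varepsilon$-crossing.

Both $\mathcal T$ and the half-shell $Z=\{2\le\|u\|\le3,\ u_1\le0\}$ are embedded solid cylinders. By Theorem A.3 there is a diffeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity outside a compact subset of $\Omega$, with

$$\Phi(\mathcal T)=Z,\qquad\Phi(\Sigma)=Z\cap\{u_1=0\},$$

and with $\|\Phi\|=3-x/\ell$ on the cross-section at $c(x)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(1,4)$ and equal to one near $[2,3]$. Put $H=\chi(\|\Phi\|)\,\Phi_1$. Then $|H|\le4$, and on $\Sigma$ the gradient $\nabla H$ is a positive multiple of the outer normal of the tube.

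Let $\beta\ge0$ be smooth, radial, radially non-increasing and supported in the unit ball, with $\beta(0)\ge5$ and $\|\nabla^2\beta\|_\infty\ge5\|\nabla^2H\|_\infty$. We define

$$E:=\tfrac12\|\Phi\|^2+\lambda(H-\beta),\qquad L:=\|\nabla^2E\|_\infty,$$

for a large $\lambda\ge1$.

In the unit ball $E$ increases strictly along rays, and $E(0)\le-5\lambda$. Outside it, $E\ge-4\lambda$. Hence $0$ is the unique global minimiser, and the second inequality in (2) follows from the first. Moreover, $L\to\infty$ as $\lambda\to\infty$, and for large $\lambda$

$$\|\nabla^2E(u)\|\le L/4\qquad\text{for }\|u\|\ge1. \tag{5.7}$$

**Proof of (1).** We have

$$E(\Phi^{-1}(v))=\tfrac12\|v\|^2+\lambda\chi(\|v\|)v_1-\lambda\beta(v).$$

Starting at $v=u^0$, decrease $\|v\|$ at unit rate. While $\|v\|>4$, turn smoothly into the hyperplane $v_1=0$, and then continue radially to the origin. The image of this curve under $\Phi^{-1}$ is the required path.

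**Proof of (2).** Suppose that an iterate lies in the closed unit ball. Follow the polygon through $u^0,u^1,\dots$ until it first meets the unit sphere. At every point $u$ of the $k$-th edge up to that moment, (4.1) and (5.7) give

$$\langle\nabla E(u),d^k\rangle\le-\Big(\frac1{\tau^k}-\frac L4\Big)\|d^k\|^2\le-\frac L4\|d^k\|^2. \tag{5.8}$$

Thus $E$ is non-increasing along the polygon.

Consider its final portion, from the sphere of radius $4$ through $\Omega$ to the unit sphere. There we have $\frac12\le E\le8$, and consequently $|H|\le8/\lambda$. By (5.8), every edge or part of an edge in this portion has length at most $\sqrt{32/L}$.

In what follows, $o(1)$ refers to $\lambda\to\infty$ and is uniform over all runs of the iteration. The portion contains a string of consecutive iterates with $2\le\|\Phi(u^k)\|\le3$, along which $\|\Phi(u^k)\|$ goes from $3-o(1)$ to $2+o(1)$. They satisfy $|\Phi_1(u^k)|\le8/\lambda$, so each lies within $o(1)$ of a point $c(x^k)+\delta\nu^k\in\Sigma$.

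Consecutive pairs $(x^k,\nu^k)$ differ by $o(1)$, and $x^k$ goes from $o(1)$ to $\ell-o(1)$. Since $\nabla E=\lambda\nabla H+O(1)$ in $\Omega$, we also have

$$\nabla E(u^k)/\|\nabla E(u^k)\|=\nu^k+o(1).$$

The string passes through the $m+1$ pinwheels on $m+1$ disjoint index intervals. At least one of these contains no restart. For large $\lambda$ it is an $\varepsilon$-crossing, with $\mu^k=\tau^k\|\nabla E(u^k)\|$. This contradicts the choice of $\varepsilon$. ∎

**Remark 1.** The proof of (2) is unaffected by a $C^2$-small perturbation of $E$. A perturbation supported in the ball of radius $4$ makes $E$ a Morse function. Hence the exclusion of local maxima cannot be dropped from Theorem 4.2.

**Remark 2.** The obstruction is not topological. Straight descent paths satisfy Theorem 3.2 (2) with any positive weight. By Lemma 4.1, the minimiser of $E\circ\Phi^{-1}$ can therefore be reached from every point of the hyperplane $u_1=0$.

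### 5.1. Scope of the obstruction and two remedies

The energy in Theorem 5.4 is constructed for the purpose, and we do not claim that the imaging energies in [4] contain such an obstruction. In Algorithm 2 of [4], a change of stepsize also changes $J$, so each such change counts as a restart here.

The first remedy is to restart often enough. By (3.1) and Theorem 3.2, every descent path is a concatenation of finitely many Bregman paths. Theorem 5.4 shows that no fixed number of restarts suffices for all energies.

The second remedy is an additional variable with a large initial value. Let $\gamma$ be any $C^1$ curve, descending or not, and consider the energy $E(u)+\frac12y^2$ along $(\gamma(t),z(2-t))$. With $w=1$, the two integrands in Theorem 3.2 are at least $(z^2-C)(t-r)$ and $(z^2-C)(r-s)$, where $C=\max\|g\|\max\|\gamma'\|$. For $z^2>C$ the lifted curve is a Bregman path.

## 6. Conclusions & Outlook

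The paths available to the linearised Bregman iteration in continuous time are described by linear inequalities for a scalar weight. These inequalities exclude some descent path as soon as one regular level surface is non-convex. Under the assumptions of Theorem 4.2, enough paths remain to reach every minimiser. In general, they can be so restrictive that no Bregman distance leads to the global minimiser from any distant point.

Several questions remain open. It would be useful to know whether such obstructions occur for bilinear least-squares energies, as in blind deconvolution and parallel MRI. One may also ask which minimisers remain reachable when $R$ must be a seminorm. Finally, we do not know whether an additional variable initialised at zero always removes the obstruction.

## Appendix A. Mathematical preliminaries

We use the notation of [4]. The class $\Gamma_0$ consists of the proper, lower semi-continuous, convex functions on $\mathbb R^n$. The class $\Psi_L$ consists of the functions with $L$-Lipschitz gradient that are bounded below and have bounded sublevel sets. A function is *quasi-convex* if all its sublevel sets are convex, and *Morse* if all its critical points are non-degenerate.

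For $p\in\partial J(u)$, the Bregman distance is

$$D_J^p(v,u)=J(v)-J(u)-\langle p,v-u\rangle .$$

If $J=\frac12\|\cdot\|^2+R$ with $R\in\Gamma_0$, then $D_J^p(v,u)\ge\frac12\|v-u\|^2$. In that case $\nabla J^*$ is 1-Lipschitz, and $p\in\partial J(u)$ is equivalent to $u=\nabla J^*(p)$.

**Theorem A.1 (Convex extension [2]).** *Let $S\subset\mathbb R^n$, $f:S\to\mathbb R$, $G:S\to\mathbb R^n$ and $M>0$ satisfy*

$$f(x)-f(y)-\langle G(y),x-y\rangle\ge\frac1{2M}\|G(x)-G(y)\|^2\qquad\text{for all }x,y\in S.$$

*Then $f$ extends to a convex function on $\mathbb R^n$ whose gradient is Lipschitz and agrees with $G$ on $S$.*

**Theorem A.2 (Convex hypersurfaces [13]).** *Let $n\ge3$. A compact connected smooth hypersurface without boundary in $\mathbb R^n$ whose second fundamental form is semi-definite at every point is the boundary of a convex body.*

**Theorem A.3 (Disc theorem [10, Chapter 8, Section 3]).** *Two smooth embeddings of a closed $n$-ball into a connected open set $\Omega\subset\mathbb R^n$ that have the same orientation differ by a compactly supported diffeomorphism of $\Omega$.*

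We apply Theorem A.3 to embeddings of the cylinder $[0,\ell]\times D^{n-1}$, which extend to a slightly larger smooth convex body. Their orientations can be matched by reflecting the disc $D^{n-1}$.
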